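# On consistency of Bayesian variable selection by encompassing from above

Claude

*Autonomous unpublished manuscript*

**Abstract** Variable selection with intrinsic priors can compare each model with the intercept only model (from below) or with the full model (from above), and the two procedures are usually regarded as interchangeable. We show that they separate when the number of regressors $k$ grows with the sample size $n$. We assume normal errors, a full rank design with $\limsup k/n<1$, and a well separated true model of fixed size. Under the hierarchical uniform model prior, the model probabilities from above are consistent for every design if and only if $k\log k=o(n)$. Under a Bernoulli prior the condition is $k^3\log k=o(n)$. For the hierarchical prior we also find the worst limiting behavior at the threshold and the worst-case exponent of the number of spurious regressors beyond it. When $k$ is proportional to $n$ these probabilities are inconsistent for every design, although their mode remains consistent.

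**Key words:** Bayes factor, encompassing from above, hierarchical uniform prior, intrinsic priors, least favorable design, star consistency.

## 1 Introduction

Intrinsic priors are built for pairs of nested models, so their use in variable selection requires a base model. Casella and Moreno (2006) took the full model as base. The work on posterior model probabilities in growing dimension takes the intercept only model. For this second choice, with the hierarchical uniform model prior, Moreno et al. (n.d.) state consistency under the null even when $n/k\to s>1$, and mention that one could also encompass from above. Moreno et al. (2015) treat a fixed true model and remark that the two methods give similar results. We ask whether this is still so when $k$ grows.

The available evidence concerns fixed $k$. Moreno and Girón (2008) found that the two methods order the models similarly, and Casella et al. (2009) proved that both are consistent. The results of Moreno et al. (2010, 2025) allow $k$ to grow, but compare only two models. We know of no analysis of the procedure from above in the whole class of models as $k$ grows.

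We give such an analysis for a well separated true model of fixed size and $\limsup k/n<1$. Nothing beyond full rank is assumed about the correlations among the superfluous regressors. It turns out that the base model changes the admissible rate of growth of $k$, and that the hierarchical prior no longer ensures consistency.

The proofs relate the model probabilities to a sparse detection problem. For orthogonal designs this is the heteroscedastic normal mixture problem of Cai et al. (2011), whose detection boundary supplies the exponent in Theorem 3. Detection boundaries in regression were obtained for weakly correlated or random designs by Arias-Castro et al. (2011) and Ingster et al. (2010). Arbitrary designs need a different argument, given in Lemma 4.

## 2 Background

Let $F=\{1,\dots,k\}$. For $\gamma\subset F$, let $M_\gamma$ be the normal linear model with an intercept and the regressors in $\gamma$. Write $H_\gamma$ for its hat matrix and $R_\gamma=\mathbf y'(I-H_\gamma)\mathbf y$. These $2^k$ models form the class $\mathfrak M$.

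The Bayes factor of $M_F$ against $M_\gamma$ for the intrinsic priors (Casella et al., 2009, eq. (7)) can be written as

$$B_{F\gamma}=\int f_\gamma(g)\,\nu(dg),\qquad f_\gamma(g)=\frac{(1+g)^{(n-k-1)/2}}{(1+gR_F/R_\gamma)^{(n-|\gamma|-1)/2}}.\tag{1}$$

Here $\nu$ is the law of $g_0/\sin^2\varphi$, with $g_0=n/(k+2)$ and $\varphi$ uniform on $(0,\pi/2)$. Given a model prior $\pi$, the model probabilities from above are

$$\Pr{}^*(M_\gamma\mid\mathbf y)=\frac{\pi(M_\gamma)/B_{F\gamma}}{\sum_{\gamma'}\pi(M_{\gamma'})/B_{F\gamma'}}.\tag{2}$$

The prior on the parameters of $M_F$ changes with $\gamma$, so (2) is not the posterior distribution of a single Bayesian model. Casella et al. (2009) point this out, and show that these probabilities are nevertheless consistent for fixed $k$.

We consider the Bernoulli prior with fixed $\theta\in(0,1)$ and the hierarchical uniform prior,

$$\pi(M_\gamma\mid\theta)=\theta^{|\gamma|}(1-\theta)^{k-|\gamma|},\qquad \pi^{HU}(M_\gamma)=\frac1{k+1}\binom{k}{|\gamma|}^{-1}.$$

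The original procedure of Casella and Moreno corresponds to $\theta=1/2$.

The following conditions are assumed throughout.

**(A1)** The design matrix, including the intercept, has rank $k+1$, and $\limsup k/n<1$.

**(A2)** The data $\mathbf y\sim N_n(\mu,\sigma^2I)$ come from a model $M_T$ whose size $t=|T|<k$ does not depend on $n$. For a fixed $\delta>0$,
$$\mu'(I-H_{F\setminus\{i\}})\mu\ge\delta n\sigma^2\quad\text{for all } i\in T.$$

The last inequality is void under the null model, where $t=0$. A design is called *orthogonal* if its centered columns are mutually orthogonal. We write $J=|\gamma\setminus T|$ for the number of spurious regressors.

## 3 Consistency from above in the class $\mathfrak M$

Limits of random quantities are in probability when sampling from $M_T$. "Every design" means every sequence of designs and parameters satisfying (A1) and (A2).

**Definition 1.** The procedure is *consistent* if $\Pr^*(M_T\mid\mathbf y)\to1$. Following Moreno et al. (n.d.), it is *star consistent* if $\Pr^*(J\le\epsilon k\mid\mathbf y)\to1$ for every $\epsilon>0$.

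**Theorem 1.** *Assume (A1) and (A2).*

*(i) For $\pi^{HU}$, the procedure from above is consistent for every design if and only if $k\log k=o(n)$.*

*(ii) For the Bernoulli prior, it is consistent for every design if and only if $k^3\log k=o(n)$. If $k^3/n\to\infty$, then $\Pr^*(M_T\mid\mathbf y)\to0$ for every design.*

*In both parts, when the growth condition fails the procedure is inconsistent for orthogonal designs.*

For $k\asymp n^b$ and the Bernoulli prior, the critical exponent from above is thus $b=1/3$. From below it is $b=1/2$ (Moreno et al., 2015). The next theorem describes the transition for the hierarchical prior. Let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *Assume (A1), (A2), the prior $\pi^{HU}$, and $k\log k/n\to\kappa\in(0,\infty)$. Put $\xi=2\Phi(\sqrt{2\kappa})-1$.*

*(i) For orthogonal designs and each $j\ge0$,*
$$\Pr{}^*(\gamma\supset T,\ J=j\mid\mathbf y)\to\binom{t+j}{j}(1-\xi)^{t+1}\xi^j.$$

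*(ii) For every design,*
$$\liminf_{n\to\infty}E\big[\Pr{}^*(M_T\mid\mathbf y)\big]\ge(1-\xi)^{t+1}.$$

Orthogonal designs are therefore asymptotically least favorable, and for them $J$ has a negative binomial limit. For $\kappa=1$, a true null model retains a probability of only $0.157$.

**Theorem 3.** *Assume (A1), (A2), the prior $\pi^{HU}$, and $k\log k/n\to\infty$. Put $\alpha=\min\{k/n,1/2\}$ and fix $\epsilon\in(0,1/2)$.*

*(i) For every design, $\Pr^*(\gamma\supset T,\ J\le k^{(1+\epsilon)\alpha}\mid\mathbf y)\to1$. In particular the procedure is star consistent.*

*(ii) For orthogonal designs, $\Pr^*(J\le k^{(1-\epsilon)\alpha}\mid\mathbf y)\to0$.*

*(iii) If $n/k\to s\in(1,\infty)$, then for every design*
$$\Pr{}^*(M_T\mid\mathbf y)\le(1-s^{-1/2})^{t+1}+o_P(1).$$

Part (iii) covers the setting of Theorem 3 in Moreno et al. (n.d.), and shows that its analogue from above fails for every design. In that setting the worst-case number of spurious regressors is $n^{1/s+o(1)}$ for $s\ge2$ and $n^{1/2+o(1)}$ for $s\le2$.

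The procedure from above is often used only to pick the best model. Here the two model priors behave differently.

**Theorem 4.** *Assume (A1) and (A2).*

*(i) For $\pi^{HU}$ and every design, $M_T$ is the unique mode of (2) with probability tending to one.*

*(ii) For the Bernoulli prior, orthogonal designs and $k\ge n^b$ with $b>1/3$, the probability that $M_T$ is a mode tends to zero.*

The proofs are given in the appendices.

## 4 Concluding remarks

Table 1 collects the main conclusions.

| Growth of $k$ | $\pi(M\mid\theta)$ | $\pi^{HU}(M)$ |
|---|---|---|
| $k^3\log k=o(n)$ | Consistent | Consistent |
| $k^3/n\to\infty$, $k\log k=o(n)$ | Inconsistent | Consistent |
| $k\log k/n\to\kappa\in(0,\infty)$ | Inconsistent | Worst-case mean probability of $M_T$ tends to $(1-\xi)^{t+1}$ |
| $k\log k/n\to\infty$ | Inconsistent | Star consistent; worst-case $J=k^{(1+o(1))\alpha}$ |
| $n/k\to s\in(1,\infty)$ | Inconsistent | Inconsistent but star consistent |

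**Table 1** The procedure from above under (A1) and (A2). Entries not marked as worst-case hold for every design.

The difference between the two encompassing methods comes from the minimal training sample. From below, a model with $j$ regressors has prior scale $n/(j+2)$. From above, every model has scale $n/(k+2)$, so each new candidate regressor weakens the penalty on all the others. The hierarchical prior keeps each single overfitted model below the true one, but it does not control their total probability.

This failure is not peculiar to $\pi^{HU}$. When $n/k\to s$, Lemma 1 shows that adding any one superfluous regressor to $T$ multiplies $1/B_{F\gamma}$ by at least $s^{-1/2}-o(1)$. Consistency then requires the total prior mass of these extensions to be negligible relative to $\pi(M_T)$. No fixed beta distribution for $\theta$ achieves this.

When $k$ is large and the model probabilities themselves are to be reported, these results favor encompassing from below. We have not treated true models of growing size or the case $k/n\to1$.

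## Appendix A. Reduction to Gaussian likelihood ratios

The constants $c,C>0$ do not depend on the design and may change from line to line. Inequalities are asserted for large $n$.

Put $p=k-t$, $N=n-1-t$ and $\tau=n/k$. Project $\mathbf y/\sigma$ and the $p$ superfluous columns on the orthogonal complement of the column space of $M_T$. This gives $z\sim N_N(0,I)$ and, after normalization, linearly independent unit vectors $x_1,\dots,x_p$. They are orthonormal for an orthogonal design.

For $S\subset\{1,\dots,p\}$ of size $j$, let $\Pi_S$ be the projection on the span of $\{x_i:i\in S\}$. Set
$$U_S=\|\Pi_Sz\|^2,\qquad u_S=U_S/\|z\|^2,\qquad u_*=u_{\{1,\dots,p\}}.$$
Then $u_S\sim\mathrm{Beta}(j/2,(N-j)/2)$. With $v=1+g(1-u_*)$, formula (1) gives

$$\frac{f_T(g)}{f_{T\cup S}(g)}=w_S(v):=v^{-j/2}\Big(\frac{1-u_S/v}{1-u_S}\Big)^{(N-j)/2}.\tag{3}$$

Let $q(dg)=f_T(g)\nu(dg)/B_{FT}$ and $W_S=B_{FT}/B_{F,T\cup S}$, so that

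$$1/W_S=\int w_S(v)^{-1}\,q(dg).\tag{4}$$

Let $L_j$ be the average of $W_S$ over the sets of size $j$. The odds of $\{\gamma\supset T,\ J=j\}$ against $M_T$ equal $\lambda_jL_j$, where
$$\lambda_j=\binom{t+j}{j}\ \text{ for }\pi^{HU},\qquad \lambda_j=\binom pj\Big(\frac\theta{1-\theta}\Big)^j\ \text{ for the Bernoulli prior}.$$

We shall compare $W_S$ with
$$\ell_S=\tau^{-j/2}\exp\{(1-1/\tau)U_S/2\}.$$
This is the density of $P_S=N_N(0,I+(\tau-1)\Pi_S)$ with respect to the law $P$ of $z$. Let $\bar\ell_j$ and $\bar P_j$ be the averages of $\ell_S$ and $P_S$ over the sets of size $j$. Then $E[\bar\ell_j1_A]=\bar P_j(A)$.

Choose $\omega\to\infty$ with $\omega\le\log n$, and put $\Lambda=4\log k+\omega$. Let $\Omega$ be the event that
$$\big|\|z\|^2-N\big|\le\omega\sqrt n,\qquad|Nu_*-p|\le\omega\sqrt p,\qquad U_S\le|S|\Lambda\ \text{ for all }S.$$
Chebyshev's inequality and the bound $k^jP(\chi_j^2>j\Lambda)\le(\sqrt2e^{-\omega/4})^j$ show that $P(\Omega)\to1$. Finally, put
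$$\mathcal I=[g_0,(1+k^{-1/2})g_0],\qquad \bar w_S=\sup_{g\in\mathcal I}w_S(v),\qquad j_-=\frac{\sqrt k}{\log^3n},\qquad j_+=\sqrt k\log^2n.$$

**Lemma 1.** *On $\Omega$, $B_{FT}/B_{F\gamma}\le Ck^{1/4}\sup_{\mathcal I}f_T/f_\gamma$ for all $\gamma$. If $k\ge n^{1/4}$, then on $\Omega$, uniformly in $S$,*
$$W_S=(1+o(1))\ell_S\quad(j\le j_-),\qquad W_S\le e^{C\log^6n}\ell_S\quad(j\le j_+).$$

*Proof.* For $g\ge g_0$ we have $g(1-u_*)p\ge cn$, and hence
$$\frac{d\log f_T}{d\log g}=\frac g2\,\frac{(Nu_*-p)-g(1-u_*)p}{(1+g)(1+g(1-u_*))}\le-cp.\tag{5}$$
Also $\nu[g_0,(1+x)g_0]=(2/\pi)\arctan\sqrt x$. Since $f_T$ decreases, $q(\mathcal I)\ge\nu(\mathcal I)\ge ck^{-1/4}$. The first claim follows from $B_{F\gamma}/B_{FT}\ge\int_{\mathcal I}(f_\gamma/f_T)\,dq$.

Now let $k\ge n^{1/4}$. For $g\in\mathcal I$,
$$v=\tau\{1+O(\omega/\sqrt k)\}.\tag{6}$$
For $j\le j_+$ we have $u_S\le2j\Lambda/N\to0$. Expanding (3) gives, for $g\in\mathcal I$,
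$$|\log w_S(v)-\log\ell_S|\le C\big(j\Lambda\omega/\sqrt k+j^2\Lambda^2/n\big).$$
The right side is $O(\log^6n)$ for $j\le j_+$, which proves the last claim. It is $o(1)$ for $j\le j_-$.

It remains to discard $\mathcal I^c$ in (4) when $j\le j_-$. If $v_0$ is the value of $v$ at $g_0$, then (3) gives $w_S(v)^{-1}\le(g/g_0)^{j/2}w_S(v_0)^{-1}$. Moreover $B_{FT}\ge ck^{-1/2}f_T((1+1/k)g_0)$. By (5),
$$q(\mathcal I^c)\le\int_{\mathcal I^c}(g/g_0)^{j/2}q(dg)\le C\sqrt k\,(1+k^{-1/2})^{-cp}\to0.\qquad\square$$

**Lemma 2.** *(i) If $k=o(n)$, then $E[W_S1_\Omega]\le(C\Lambda/\tau)^{j/2}$ for all $j\ge1$.*

*(ii) If $k\ge n^{1/4}$ and $j\ge j_+$, then $E[\bar w_S1_\Omega]\le e^{-c\log^4n}$. Consequently, for $\pi^{HU}$, $E[1_\Omega\sum_{j\ge j_+}\lambda_jL_j]\to0$.*

*Proof.* (i) On $\Omega$ we have $u_S\le\min\{1/2,2j\Lambda/N\}$, and $v\ge\tau/6$ for all $g\ge g_0$. Thus $W_S\le(6/\tau)^{j/2}(1-u_S)^{-(N-j)/2}$. Integration against the beta density gives
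$$E\big[(1-u_S)^{-(N-j)/2}1_\Omega\big]\le\frac{2\,\Gamma(N/2)\,(2j\Lambda/N)^{j/2}}{\Gamma((N-j)/2)\,\Gamma(j/2+1)}\le2(2e\Lambda)^{j/2}.$$

(ii) By (6), $\bar w_S\le e^{Cj\omega/\sqrt k}w_S(v_+)$ on $\Omega$, where $v_+=\tau(1+C\omega/\sqrt k)$ is deterministic. Write $1-u_*=(1-u_S)(1-V')$. Then $V'\sim\mathrm{Beta}((p-j)/2,(N-p)/2)$ is independent of $u_S$, with $V'=0$ if $j=p$.

Let $V$ be a copy of $u_S$ independent of $V'$. The density of $u_S$ at $u$, multiplied by $w_S(v_+)$, equals the density of $v_+V$ at $u$ multiplied by $(1-u/v_+)/(1-u)$. This last factor is bounded on $\Omega$. Therefore
$$E[w_S(v_+)1_\Omega]\le C\,P\big\{(1-v_+V)(1-V')\ge(N-p-\omega\sqrt p)/N\big\}.$$

We use the following consequence of Dasgupta and Gupta (2003, Lemma 2.2): for $x>0$, a $\mathrm{Beta}(r/2,(d-r)/2)$ variable is at most $(r-x)/d$ with probability at most $e^{-x^2/(4r)}$.

Fix $\eta>0$ with $\tau\ge1+3\eta$. The event $v_+V\le(1+\eta)j/N$ has probability at most $e^{-cj}$. Outside it, the event in the last display implies
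$$1-V'\ge\frac{N-p-\omega\sqrt p}{N-(1+\eta)j}\ge\frac{N-p+cj}{N-j},$$
because $\omega\sqrt p=o(j)$. This has probability at most $e^{-cj^2/k}$. Hence
$$E[\bar w_S1_\Omega]\le C\exp\big(Cj\omega/\sqrt k-cj^2/k\big),$$
which gives the stated bound for $j\ge j_+$. The last assertion follows from $W_S\le Ck^{1/4}\bar w_S$ and $\sum_j\lambda_j\le n^C$. $\square$

**Lemma 3.** *The odds of $\{\gamma\not\supset T\}$ against $M_T$ tend to zero for $\pi^{HU}$, and also for the Bernoulli prior if $k=o(n)$.*

*Proof.* Passing to subsequences, assume that $k=o(n)$ or $k\asymp n$. For $\gamma\not\supset T$ put $S=\gamma\setminus T$ and $\gamma'=T\cup S$. For $g\in\mathcal I$,
$$\frac{f_{\gamma'}(g)}{f_\gamma(g)}\le(2n)^{t/2}D^{(N-j)/2},\qquad D=\frac{1+gR_F/R_\gamma}{1+gR_F/R_{\gamma'}}\le1.$$
Also $\pi(M_\gamma)\le Ck^t\pi(M_{\gamma'})$, and each $S$ comes from fewer than $2^t$ sets $\gamma$. By Lemma 1, on $\Omega$ the odds are at most
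$$n^C\sum_S\frac{\pi(M_{T\cup S})}{\pi(M_T)}\,\bar w_S\,\sup_{\gamma,g}D^{(N-j)/2}.$$

If $k\asymp n$, Lemma 2(ii) disposes of the terms with $j\ge j_+$. In all remaining terms, in either case, $U_S=o(n)$ uniformly on $\Omega$. Thus $\bar w_S\le e^{o(n)}$.

Write $\mathbf y=\mu+\sigma\varepsilon$. For these terms, (A2) gives
$$\sigma^{-1}\sqrt{R_\gamma-R_{\gamma'}}\ge\sqrt{\delta n}-\big(\|H_T\varepsilon\|^2+U_S\big)^{1/2}=\sqrt{\delta n}-o_P(\sqrt n)$$
uniformly. Since $R_{\gamma'}\le2n\sigma^2$ and $gR_F/R_{\gamma'}\ge c$, all these terms have $D\le1-c$ with probability tending to one. Their sum is then at most $e^{o(n)-cn}\sum_j\lambda_j$, and $\sum_j\lambda_j=e^{o(n)}$. $\square$

## Appendix B. The averaged likelihood ratios

The next lemma removes the dependence on the design. Its proof rescales the regressors so that their ridge leverage scores are equal. The rescaling is in the spirit of Forster (2002), and the spectral approximation is that of ridge leverage sampling (Cohen et al., 2017).

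We use the matrix Bernstein inequality in the following form (Tropp, 2015, Theorem 7.7.1). Let $Y_l$ be independent centered symmetric matrices with $\|Y_l\|\le L$ and $\sum EY_l^2\preceq V$. For $x\ge\|V\|^{1/2}+L/3$,
$$P\Big(\Big\|\sum Y_l\Big\|\ge x\Big)\le8\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{x^2/2}{\|V\|+Lx/3}\Big).\tag{7}$$

**Lemma 4.** *Given $\epsilon\in(0,1]$ and $\tau_0>1$, there are $\beta>0$ and $j_0$ with the following property. Let $x_1,\dots,x_p$ be linearly independent, $\tau\ge\tau_0$, $j_0\le j\le p$ and $\tau\log j\ge(1+\epsilon)\log p$. Then there is a set $A$ such that*
$$P(A^c)\le j^{-\beta},\qquad \bar P_{j'}(A)\le\exp\{-(j')^\beta\}\quad\text{for all } j\le j'\le p.$$

*Proof.* Put $\zeta=\epsilon/40$, $\rho=j^{-\zeta}$ and $m=j\rho^5$. For large $j$ we construct $A_j$ with
$$P(A_j^c)\le j^{-\zeta/2},\qquad\bar P_{j'}(A_j)\le\exp(-j^{\zeta/2})\quad\text{for all }j'\ge j.\tag{8}$$
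The lemma then follows with $\beta=\zeta/4$, on intersecting the sets $A_{2^lj}$ with $2^lj\le p$.

*Step 1: rescaling.* Consider
$$\Psi(\vartheta)=\log\det\Big(I+\sum_ie^{\vartheta_i}x_ix_i'\Big)-\frac mp\sum_i\vartheta_i.$$
By the Cauchy–Binet formula, the determinant is a combination of all the terms $\exp(\sum_{i\in S}\vartheta_i)$ with positive coefficients. Thus $\Psi\ge\sum_i(\vartheta_i^+-m\vartheta_i/p)-\text{const}$. Since $0<m<p$, $\Psi$ attains its minimum. At a minimizer put
$$G=\sum_ie^{\vartheta_i}x_ix_i',\qquad Q=(I+G)^{1/2},\qquad a_i=\sqrt{p/m}\,e^{\vartheta_i/2}Q^{-1}x_i.$$
The stationarity equations say that $\|a_i\|=1$. Hence
$$K:=G(I+G)^{-1}=\frac mp\sum_ia_ia_i'$$
has trace $m$ and satisfies $0\preceq K\preceq I$.

*Step 2: sampling.* Generate a uniform set $S$ of size $j'\ge j$ by drawing $i_1,\dots,i_j$ independently and uniformly, and completing the set of their values at random. Put $\hat K=(m/j)\sum_la_{i_l}a_{i_l}'$.

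Apply (7) to $\hat K-K$ with $L=\rho^5$ and $V=\rho^5(K+ee')$, where $e$ is any unit vector. Except with probability $8(m+1)e^{-1/(5\rho)}$, we obtain $\|\hat K-K\|\le\rho^2$. Assume this from now on.

The range of $Q\hat KQ$ lies in that of $\Pi_S$, and $QKQ=G$. A unit vector $h$ with $\Pi_Sh=0$ therefore satisfies $h'Gh\le\rho^2(1+h'Gh)$. Consequently
$$\|G^{1/2}(I-\Pi_S)\|^2\le2\rho^2.\tag{9}$$
Let $r$ be the number of eigenvalues of $G$ that are at least one. This number does not depend on $S$.

*Step 3: the case $r\ge m/2$.* Let $\Delta$ be the corresponding spectral projection of $G$, and take
$$A_j=\{\|\Delta z\|^2\le(3+\tau_0)r/4\}.$$
Since $\Delta\preceq G$, (9) gives $\Delta\Pi_S\Delta\succeq\Delta/2$. Thus $\|\Delta z\|^2$ is $\chi^2_r$ under $P$, and is stochastically larger than $\frac12(1+\tau_0)\chi_r^2$ under $P_S$. Both $P(A_j^c)$ and $P_S(A_j)$ are at most $e^{-cm}$, which proves (8).

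*Step 4: the case $r<m/2$.* Put $b_i=Q^{-1}a_i$, so that $\|b_i\|\le1$. The eigenvalues of $K$ below $1/2$ add up to more than $m/2$. Hence
$$\frac1p\sum_i\|b_i\|^2=\frac1m\operatorname{tr}\{K(I-K)\}\ge\frac14.$$
The set $\mathcal D=\{i:\|b_i\|^2\ge1/8\}$ thus has at least $p/8$ elements. With $e_i=b_i/\|b_i\|$, take
$$A_j=\Big\{\max_{i\in\mathcal D}\,(e_i'z)^2\le(2+\epsilon)\log p\Big\}.$$
Then $P(A_j^c)\le p^{-\epsilon/2}$.

We have $b_i=Qa_i-G^{1/2}K^{1/2}a_i$, and $Qa_i$ is a multiple of $x_i$. So (9) gives
$$\|(I-\Pi_S)e_i\|\le4\rho,\qquad i\in S\cap\mathcal D.\tag{10}$$
Except with probability $e^{-cj}$, at least $j/16$ of the draws fall in $\mathcal D$. For every unit vector $e$,
$$\sum_{l:\,i_l\in\mathcal D}(e'e_{i_l})^2\le8(j/m)\|\hat K\|\le16\rho^{-5}.$$
At most $16\rho^{-7}$ of these draws can therefore have $|e'e_{i_l}|>\rho$. A greedy choice yields $d\ge j^{1-7\zeta}/256$ indices in $S\cap\mathcal D$ whose vectors $e_i$ have mutual inner products at most $\rho$ in absolute value.

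Under $P_S$ the covariance of $z$ is $\tau I-(\tau-1)(I-\Pi_S)$. By (10), the $d$ chosen variables $e_i'z$ have variances at least $\tau(1-16\rho^2)$ and correlations at most $2\rho$. On $A_j$ their standardized values are at most $x+o(1)$ as $j\to\infty$, where $x=\{2(1-\epsilon/4)\log j\}^{1/2}$.

By Slepian's inequality, the probability of this event does not decrease if all the correlations are raised to $2\rho$. Write the equicorrelated variables as $\sqrt{2\rho}\,Z_0+\sqrt{1-2\rho}\,Z_i$, with independent standard normal $Z_i$. We obtain
$$P_S(A_j)\le P(\sqrt{2\rho}\,Z_0<-1)+\Phi(x+2)^d\le e^{-1/(4\rho)}+\exp\big(-j^{\epsilon/4-7\zeta-o(1)}\big).$$
Since $\epsilon/4-7\zeta=3\zeta$, averaging over $S$ proves (8). $\square$

Suppose that the prior is $\pi^{HU}$, that $k\ge n^{1/4}$, and that $j_1$ satisfies the hypotheses of Lemma 4. Apply Lemma 1 for $j<j_+$ and Lemma 2(ii) for $j\ge j_+$. Since $j_-^\beta/\log^6n\to\infty$, we get a set $A$ with

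$$P(A^c)\le j_1^{-\beta},\qquad E\Big[1_{\Omega\cap A}\sum_{j\ge j_1}\lambda_jL_j\Big]\le2\sum_{j\ge j_1}\lambda_je^{-j^\beta}+o(1).\tag{11}$$

For orthogonal designs we use the truncated second moment method, which is standard in sparse detection (see Ingster et al., 2010). Put
$$A_0=\Big\{\max_i(x_i'z)^2\le2\log p\Big\},\qquad\xi_n=2\Phi\big(\sqrt{2\log p/\tau}\big)-1.$$
When $p\to\infty$, a union bound gives $P(A_0)\to1$ for every design.

**Lemma 5.** *Let the design be orthogonal and $k\to\infty$.*

*(i) For fixed $j$, $\bar\ell_j/\xi_n^j\to1$.*

*(ii) If $k\log k/n\to\infty$ and $0<\epsilon<1$, then $E[|\bar\ell_j-1|1_{A_0}]\to0$ uniformly in $j\le k^{(1-\epsilon)\alpha}$.*

*Proof.* The variables $Y_i=\ell_{\{i\}}1\{(x_i'z)^2\le2\log p\}$ are independent with mean $\xi_n$. On $A_0$, $\bar\ell_j$ equals the average $\tilde\ell_j$ of the products $\prod_{i\in S}Y_i$, which has mean $\xi_n^j$. Put $\chi=EY_1^2/\xi_n^2$. For independent uniform sets $S,S'$ of size $j$,
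$$E\tilde\ell_j^2/\xi_n^{2j}=E\chi^{|S\cap S'|}\le\sum_r\binom jr(\chi-1)^r(j/p)^r\le e^{j^2\chi/p}.$$

For (i), use $Y_1\le\tau^{-1/2}p^{1-1/\tau}$ and $\xi_n\ge c\min\{1,\sqrt{\log p/\tau}\}$. These give
$$\chi/p\le Cp^{-1/\tau}\min\{\tau,\log p\}^{-1/2}\to0.$$

For (ii), note that $\alpha\log k\to\infty$, so $j(1-\xi_n)\le jp^{-1/\tau}\to0$. Further,
$$EY_1^2=\frac1{\tau\sqrt{2\pi}}\int_{x^2\le2\log p}e^{(1/2-1/\tau)x^2}dx.$$
This is at most $Cp^{1-2\alpha}$ if $\tau\ge3$. It is at most $Cp^{1-2\alpha}\sqrt{\log p}$ if $\tau<3$, in which case $\alpha>1/3$. In both cases $j^2\chi/p\to0$ uniformly. $\square$

## Appendix C. Proofs of the theorems

Put $\mathcal O=\sum_{j=0}^p\lambda_jL_j\ge1$. We always have $\Pr^*(M_T\mid\mathbf y)\le1/\mathcal O$, and the difference tends to zero whenever Lemma 3 applies.

**Proof of Theorem 1.** For both priors $\lambda_j\le\lambda_1^j$. The two growth conditions both read $\lambda_1^2(1+\log k)/\tau\to0$.

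If this holds, choose $\omega$ to grow so slowly that $\lambda_1^2\Lambda/\tau\to0$. By Lemma 2(i),
$$E[(\mathcal O-1)1_\Omega]\le\sum_{j\ge1}(C\lambda_1^2\Lambda/\tau)^{j/2}\to0.$$
Lemma 3 then gives consistency.

If it fails, then $\lambda_1^2\log k/\tau\ge c$ and $k\ge n^{1/4}$ along a subsequence. For orthogonal designs, Lemmas 1 and 5(i) give $\lambda_1L_1=(1+o_P(1))\lambda_1\xi_n$. Since $\lambda_1\xi_n$ is bounded away from zero, consistency fails.

Finally, $\ell_S\ge\tau^{-j/2}$ for every design. For the Bernoulli prior and $k^3/n\to\infty$, Lemma 1 gives $\lambda_1L_1\ge ck\tau^{-1/2}\to\infty$ on $\Omega$. $\square$

**Proof of Theorem 2.** Here $\tau\to\infty$, $\log p/\tau\to\kappa$ and $\xi_n\to\xi$. Bound (11) holds, with $\epsilon=1$, for every fixed $j_1\ge j_0$ such that $\log j_1>2\kappa$.

(i) Lemmas 1 and 5(i) give $L_j\to\xi^j$ for each $j$. Letting $j_1\to\infty$ in (11) shows that
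$$\mathcal O\to\sum_{j\ge0}\binom{t+j}j\xi^j=(1-\xi)^{-t-1}.$$
Lemma 3 completes the proof of this part.

(ii) Put $\Sigma=p^{-1}\sum_ix_ix_i'$ and $A_1=A_0\cap\{z'\Sigma z\le\tau^{1/3}\}$. Since $\operatorname{tr}\Sigma=1$, we have $P(A_1)\to1$. We claim that for fixed $j$,
$$\limsup\bar P_j(A_1)\le\xi^j.\tag{12}$$

Call an index $i$ *crowded* if $s_i:=x_i'\Sigma x_i>\tau^{-1/3}$. Suppose that $S$ contains such an index. Under $P_S$, the normal variable $x_i'\Sigma z$ has variance at least $(\tau-1)s_i^2$. On $A_1$ its absolute value is at most $s_i^{1/2}\tau^{1/6}$. Hence $P_S(A_1)\le\tau^{1/3}(\tau-1)^{-1/2}\to0$.

If $i$ is not crowded, the average of $(x_i'x_l)^2$ over $l\ne i$ is at most $\tau^{-1/3}$. Thus, apart from a fraction at most $j^2\tau^{-1/6}$ of all sets of size $j$, a set with no crowded index has $(x_i'x_l)^2\le\tau^{-1/6}$ for all its pairs. For such sets, the covariance of $(x_i'z/\sqrt\tau)_{i\in S}$ under $P_S$ tends uniformly to the identity. Therefore $P_S(A_0)\le\xi^j+o(1)$, and (12) follows.

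Let $\mathcal E=\Omega\cap A\cap A_1$, with $A$ as in (11). By Lemma 1, (11) and (12),
$$\limsup E[\mathcal O1_{\mathcal E}]\le(1-\xi)^{-t-1}+2\sum_{j\ge j_1}\lambda_je^{-j^\beta},\qquad\liminf P(\mathcal E)\ge1-j_1^{-\beta}.$$
The Cauchy–Schwarz inequality gives $E[1/\mathcal O]\ge P(\mathcal E)^2/E[\mathcal O1_{\mathcal E}]$. Let $n\to\infty$ and then $j_1\to\infty$, and apply Lemma 3. $\square$

**Proof of Theorem 3.** (i) Take $j_1=\lceil k^{(1+\epsilon)\alpha}\rceil$, which tends to infinity. When $\tau\le2$ we have $j_1\ge j_+$, and Lemma 2(ii) applies. When $\tau>2$ we have $\tau\log j_1\ge(1+\epsilon)\log p$, and (11) applies. In both cases $\sum_{j\ge j_1}\lambda_jL_j\to0$. Lemma 3 handles the models that do not contain $T$.

(ii) Let $J_1=k^{(1-\epsilon)\alpha}$ and $J_2=k^{(1-\epsilon/2)\alpha}\le j_-$. By Lemmas 1 and 5(ii), for $i=1,2$,
$$\sum_{j\le J_i}\lambda_jL_j=(1+o_P(1))\sum_{j\le J_i}\lambda_j=(1+o_P(1))\frac{J_i^{t+1}}{(t+1)!}.$$
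Since $J_1/J_2\to0$, the claim follows with Lemma 3.

(iii) On $\Omega$, Lemma 1 gives $L_j\ge(1-o(1))s^{-j/2}$ for each fixed $j$. Hence $\mathcal O\ge(1-s^{-1/2})^{-t-1}-o(1)$. $\square$

**Proof of Theorem 4.** (i) Passing to subsequences, assume that $k\log k/n\to\kappa\in[0,\infty]$. Theorem 1 covers $\kappa=0$. Otherwise, by Lemmas 2(ii) and 3, only the models $M_{T\cup S}$ with $1\le j<j_+$ need to be considered. By Lemma 1, on $\Omega$ such a model can match or beat $M_T$ only if
$$\ell_S\ge C^{-j}\binom pj.\tag{13}$$

If $\kappa=\infty$, take $r=1+1/(2\tau)$. Then
$$E\ell_S^r=\tau^{-rj/2}\{1-r(1-1/\tau)\}^{-j/2}\le2^{j/2}.$$
Also $\binom pj\ge p^{j/3}$ for $j<j_+$. By Markov's inequality and a union bound, (13) holds for some such $S$ with probability at most $\sum_{j\ge1}(Cp^{-1/(6\tau)})^j\to0$.

If $0<\kappa<\infty$, bound (11) reduces the problem to finitely many values of $j$. For fixed $j$, (13) implies $U_S\ge j\log(\tau p^2)-O(1)$. This has probability
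$$O\big((\log p)^{j/2-1}\tau^{-j/2}p^{-j}\big)=O(p^{-j}/\log p),$$
and a union bound finishes the proof.

(ii) For orthogonal designs, $\max_i(x_i'z)^2=(2+o_P(1))\log p$. By Lemma 1,
$$\max_iW_{\{i\}}=\tau^{-1/2}k^{1-1/\tau+o_P(1)}.$$
This diverges along subsequences where $\tau$ is bounded, by (A1). Along subsequences where $\tau\to\infty$ it equals $n^{-1/2}k^{3/2+o_P(1)}$, which diverges because $b>1/3$. The prior odds of $M_{T\cup\{i\}}$ against $M_T$ are constant, so with probability tending to one some such model beats $M_T$. $\square$
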